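\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\ast}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Debiasing without the LASSO under the Poisson--Gauss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals in sparse regression are usually obtained by debiasing the LASSO. Abdalla and Kur carried this out for Poisson observations with additive Gaussian noise, using $n\gg s\log^2p$ Bernoulli measurements. We give a short, self-contained proof of their theorem, with corrections to its printed statement that we show to be unavoidable. The LASSO is replaced by an explicit thresholding iteration whose error obeys a scalar recursion. No restricted eigenvalue condition or Poisson tail bound is needed, and all the estimators run in linear time.
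\end{abstract}

\section{Introduction}
In sparse linear regression, an $s$-sparse vector $\xs\in\R^p$ is observed through $y=A\xs+\xi\in\R^n$, where $n$ may be much smaller than $p$. The LASSO estimates $\xs$ well, but its bias stands in the way of confidence intervals. The remedy of \citet{ZZ}, \citet{GBRD} and \citet{JM14} is to add a linear correction to the initial estimate $u$. For a design with isotropic rows, the corrected vector $u^d=u+A^T(y-Au)/n$ satisfies
\[
\sqrt n\,(u^d-\xs)=\underbrace{A^T\xi/\sqrt n}_{\text{noise}}+\underbrace{\sqrt n\,(I-A^TA/n)(u-\xs)}_{\text{remainder}}.
\]
The noise term is a sum of independent variables. Sample splitting makes the remainder easy to control once $u$ is known to be accurate \citep{JM18}. Most of the work therefore lies in the analysis of $u$.

In photon-limited imaging the noise also depends on the signal \citep{RWHM,Hunt}. In the \emph{Poisson--Gauss model}, $\xs$ is non-negative, non-zero and $s$-sparse, and we observe $n$ independent pairs $(a_i,y_i)$ with
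\begin{equation}\label{eq:model}
y_i=\mathcal P(\ip{a_i}{\xs})+\sigma g_i .
\end{equation}
The matrix $A$ with rows $a_i\in\{0,1\}^p$ has independent Bernoulli$(q)$ entries. Given $A$, the Poisson variables $\mathcal P(\cdot)$ and the standard Gaussians $g_i$ are all independent. The parameter $q$ is fixed and known, while $p$, $s\le p$, $\xs$ and $\sigma\ge0$ may depend on $n$. Put
\[
\mu=\|\xs\|_1,\qquad \nu=\frac{\sigma^2}{\mu},\qquad \kappa=q(1-q),\qquad
\tilde A=\frac{A-q\one\one^T}{\sqrt{n\kappa}},\qquad
\sigma_j(q)^2=\frac{1+\nu\,(\tilde A^T\tilde A)_{jj}}{\kappa}.
\]
\citet{Hunt} proved that a recentered LASSO is consistent when $\sigma=0$. \citet{AK} extended that analysis to $\sigma>0$ and debiased the resulting estimator. We prove their Theorem~1 in the following form, where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Main Result]\label{thm:main}
Fix $q\in(0,1/2)$. Suppose that $n,p\to\infty$, that $s\log^2p/n\to0$, and that $\mu\le n^3$ for large $n$ (in particular, $\mu\le Cn/\log p$ suffices).
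\begin{enumerate}
\item[(i)] If $n(\mu+\sigma^2)\to\infty$, there is an estimator $\widehat x^d$, computed from the data and $(\mu,\nu)$, such that almost surely
\[
\max_{j\le p}\,\sup_{t\in\R}\left|\P\left(\sqrt{\frac n\mu}\,(\widehat x^d_j-\xs_j)\le t\,\sigma_j(q)\,\middle|\,A\right)-\Phi(t)\right|\to0 .
\]
\item[(ii)] If $n\mu^2\gg(\mu+\sigma^2)\log n$, there are estimators $\widehat\mu,\widehat\nu$, computed from the data alone, such that almost surely $\widehat\mu/\mu\to1$ and $(\widehat\nu-\nu)/(1+\nu)\to0$. The conclusion of (i) holds when $\widehat x^d$ is computed from $(\widehat\mu,\widehat\nu)$.
\end{enumerate}
The estimators are deterministic, do not use $s$, and take $O(np)$ arithmetic operations. The almost sure statements hold however the experiments for different $n$ are coupled.
\end{theorem}

The conditions in (i) and (ii) are automatic when $\sigma$ is bounded and $\mu$ is bounded away from zero. For fixed $\mu$ and $\sigma$, part (ii) says that $\widehat\mu\to\mu$ and $\widehat\nu\to\nu$. When they vary, it controls relative errors, as do the arguments of \citet[Propositions 5 and 6]{AK}.

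Theorem~\ref{thm:main} corrects the printed statement in two respects, and the Appendix shows that the statement is false without either correction. First, the printed variance has $\tilde A^T\tilde A/n$ in place of $\tilde A^T\tilde A$. The matrix $\tilde A$ is already normalized, and our formula is the one that agrees with equation (23) of that paper. Second, the printed statement puts no lower bound on the signal. The conditions above are implicit in the original argument: its central limit theorem needs $n\mu\to\infty$, and its bound on $|\widehat\mu-\mu|$ is $o(\mu)$ only under the condition in (ii).

The original proof imports three results from \citet{Hunt}: an error bound for the LASSO, a restricted eigenvalue property of $\tilde A$, and a concentration bound for the recentered Poisson noise. It then extends the last of these to Gaussian noise, removes an additional bias term, and adds all-ones rows to the design to estimate $\mu$ and $\nu$. We need none of these steps. The matrix $\Sigma=\E a_ia_i^T$ is known, and an explicit thresholding map turns any entrywise estimate of $\Sigma\xs$ into an estimate of $\xs$ (Lemma~\ref{lem:T}). Iterating this map on fresh samples contracts the error. The design is only ever tested against one vector independent of it, so no uniform bound over sparse vectors is required. The only concentration inequalities we use are those of Chebyshev and Bernstein, the latter for bounded scalar variables.

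Several ingredients are borrowed. Gradient methods with robust mean estimates on fresh batches appear in \citet{PSBR}. The closest precedent for our iteration is \citet{LLC}, who combine coordinatewise medians of means with hard thresholding at a level determined by $s$; see also \citet{ZZZW}. Contraction of projected gradient steps on a cone is the theme of \citet{ANW} and \citet{ORS}. That non-negativity can replace an $\ell_1$ penalty was shown by \citet{Mein} and \citet{SH}, and for Bernoulli designs by \citet{KJ}; \citet{YN} debias non-negative least squares. Exchanging the roles of two half-samples is the cross-fitting of \citet{WDTT}, \citet{DML} and \citet{vdG}, and \citet{AK} already use medians of means for $\widehat\mu$ and $\widehat\nu$. What shortens the proof here is to project onto the non-negative orthant in the geometry of $\Sigma$. This step has no tuning parameter and can be analyzed in a few lines.

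Section~\ref{sec:uq} treats the debiasing step and the estimation of $\mu$ and $\nu$. Section~\ref{sec:consistency} constructs the initial estimator, and Section~\ref{sec:final} completes the proof of Theorem~\ref{thm:main}.

Throughout, $n$ is large, and constants in $\lesssim$ and $O(\cdot)$ depend only on $q$. We write $\one$ for an all-ones vector and $(\cdot)_+$ for the entrywise positive part. In the definition of an estimator, a quotient with zero denominator is read as $0$. Set $k=\lceil3\log(np)\rceil$. Then
\begin{equation}\label{eq:k}
pe^{-k}\le n^{-3}\qquad\text{and}\qquad sk^2/n\to0 .
\end{equation}
Indeed, if $n\le p^2$ then $k\lesssim\log p$, and otherwise $s\le\sqrt n$ and $k\lesssim\log n$. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-2})$. If events $\mathcal E_n$ hold w.h.p., then almost surely
\begin{equation}\label{eq:BC}
\mathcal E_n\text{ holds for all large }n,\qquad\text{and}\qquad \P(\mathcal E_n\mid A)\to1,
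\end{equation}
because $\sum_n\big(1_{\mathcal E_n^c}+\P(\mathcal E_n^c\mid A)\big)$ has finite expectation.

\section{Uncertainty Quantification under Poisson--Gauss Noise}\label{sec:uq}
Let $\lambda_i=\ip{a_i}{\xs}\in[0,\mu]$ and $\xi_i=y_i-\lambda_i$. Given $a_i$, the noise $\xi_i$ has mean zero and variance $\lambda_i+\sigma^2$. Define
\[
\tau^2=\E\xi_i^2=q\mu+\sigma^2,\qquad \Sigma=\kappa I+q^2\one\one^T,\qquad
\|h\|_\Sigma^2=\E\ip{a_i}{h}^2=\kappa\|h\|_2^2+q^2\ip{\one}{h}^2 ,
\]
and note that $\mu+\sigma^2\le\tau^2/q$. For every fixed $u\ge0$, the error $h=u-\xs$ satisfies
\begin{align}
\E\big(y_i-\ip{a_i}{u}\big)^2&=\tau^2+\|h\|_\Sigma^2,\label{eq:risk}\\
\|h\|_1=\ip{\one}{h}+2\|(-h)_+\|_1&\le\ip{\one}{h}+2\sqrt s\,\|h\|_2\le\frac{3\sqrt s}{q}\,\|h\|_\Sigma .\label{eq:cone}
\end{align}
The inequalities hold because $h$ has at most $s$ negative entries and $\kappa\ge q^2$. The following initial estimator is constructed in Section~\ref{sec:consistency}.

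\begin{theorem}\label{thm:pilot}
From $m=\lfloor n/2\rfloor$ observations one can compute, in $O(np)$ operations and without knowing $s$, $\mu$ or $\sigma$, a vector $u\ge0$ such that w.h.p.\ $\|u-\xs\|_\Sigma^2\lesssim\tau^2sk/n$.
\end{theorem}

Discarding one observation changes none of our limits, so we assume that $n=2m$. Let $w_i=(a_i-q\one)/\kappa$. Then $\E w_ia_i^T=I$ and $\|w_i\|_\infty\le1/q$.

\begin{algorithm}[H]
\caption{Debiasing on two half-samples}\label{alg:debias}
\begin{algorithmic}
\State Split $\{1,\dots,n\}$ into halves $I_1,I_2$.
\State For $b=1,2$, compute $u^{(b)}$ by Theorem~\ref{thm:pilot} from the observations outside $I_b$.
\State \Return $x^{(b)}=u^{(b)}+\frac1m\sum_{i\in I_b}w_i\big(y_i-\ip{a_i}{u^{(b)}}\big)$ for $b=1,2$.
\end{algorithmic}
\end{algorithm}

With $h=u^{(b)}-\xs$, substituting $y_i=\ip{a_i}{\xs}+\xi_i$ gives
\begin{equation}\label{eq:decomp}
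\sqrt m\,(x^{(b)}-\xs)=\underbrace{\frac1{\sqrt m}\sum_{i\in I_b}w_i\xi_i}_{\eta^{(b)}}+\underbrace{\frac1{\sqrt m}\sum_{i\in I_b}\big(h-w_i\ip{a_i}{h}\big)}_{\Delta^{(b)}} .
\end{equation}

\subsection{The noise term and the remainder}
The expectation $\E(a_{ij}-q)^2a_{il}$ equals $\kappa q$ for $l\ne j$ and $\kappa(1-q)$ for $l=j$. Hence $\eta_j^{(b)}$ has variance
\begin{equation}\label{eq:V}
V_j=\E\, w_{ij}^2(\lambda_i+\sigma^2)=\frac{\tau^2+(1-2q)\xs_j}{\kappa},\qquad\text{so that}\qquad \tau^2\le V_j\lesssim\tau^2 .
\end{equation}

\begin{proposition}\label{prop:clt}
The terms in \eqref{eq:decomp} have the following properties.
\begin{enumerate}
\item W.h.p., $\|\Delta^{(b)}\|_\infty\lesssim\tau\sqrt{sk^2/n}=o(\tau)$ for $b=1,2$.
\item Suppose that $n\tau^2\to\infty$. For almost every sequence of designs and every sequence $j=j(n)$, the conditional law of $(\eta^{(1)}_j,\eta^{(2)}_j)/\sqrt{V_j}$ given $A$ tends to $N(0,I)$, and $(\tilde A^T\tilde A)_{jj}\to1$.
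\end{enumerate}
\end{proposition}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. If $X_1,\dots,X_m$ are i.i.d.\ and $|X_i|\le B$, then with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:bern}
\Big|\frac1{\sqrt m}\sum_{i=1}^m(X_i-\E X_i)\Big|\le\sqrt{2k\,\E X_1^2}+\frac{Bk}{\sqrt m}.
\end{equation}
By \eqref{eq:k}, any $p$ such bounds hold simultaneously w.h.p.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
\textbf{The remainder.} Condition on the observations outside $I_b$, which fixes $h$. The variables $w_{ij}\ip{a_i}{h}$, $i\in I_b$, are i.i.d.\ with mean $h_j$, second moment at most $\|h\|_\Sigma^2/q^2$, and absolute value at most $\|h\|_1/q$. By \eqref{eq:bern}, \eqref{eq:cone} and Theorem~\ref{thm:pilot}, w.h.p.
\[
\|\Delta^{(b)}\|_\infty\lesssim\big(\sqrt k+k\sqrt{s/n}\big)\|h\|_\Sigma\lesssim\sqrt k\,\|h\|_\Sigma\lesssim\tau\sqrt{sk^2/n}.
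\]

\textbf{The noise term.} The conditional variance $S_j=\frac1m\sum_{i\in I_b}w_{ij}^2(\lambda_i+\sigma^2)$ is an average of i.i.d.\ variables in $[0,\tau^2/q^3]$ with mean $V_j$. Likewise, $(\tilde A^T\tilde A)_{jj}$ is an average of the bounded variables $\kappa w_{ij}^2$, which have mean $1$. By \eqref{eq:bern} and \eqref{eq:BC}, almost surely $S_j/V_j\to1$ and $(\tilde A^T\tilde A)_{jj}\to1$, uniformly in $j$. For real $\omega$,
\[
\E\big[e^{\ii\omega\xi_i}\mid A\big]=\exp\Big(\lambda_i(e^{\ii\omega}-1-\ii\omega)-\tfrac12\sigma^2\omega^2\Big)
=\exp\Big(-\tfrac12(\lambda_i+\sigma^2)\omega^2+O(\tau^2|\omega|^3)\Big).
\]
Take $\omega=tw_{ij}/\sqrt{mV_j}$ and multiply over $i\in I_b$ to get
\[
\E\Big[e^{\ii t\eta_j^{(b)}/\sqrt{V_j}}\,\Big|\,A\Big]=\exp\left(-\frac{t^2S_j}{2V_j}+O\Big(\frac{|t|^3}{\tau\sqrt n}\Big)\right)\to e^{-t^2/2}.
\]
Since $\eta^{(1)}$ and $\eta^{(2)}$ are independent given $A$, the claim follows.
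\end{proof}

\subsection{The case of unknown $\mu$ and $\sigma$}
Both parameters can be read off the residuals. Given numbers $X_1,\dots,X_N$ and a positive integer $\ell\le N$, form $\ell$ disjoint blocks of size $\lfloor N/\ell\rfloor$, and let $M_\ell(X_i)$ be a median of the block averages. For vectors, $M_\ell$ acts coordinatewise. The next bound goes back to \citet{NY}.

\begin{lemma}\label{lem:mom}
If the $X_i$ are i.i.d.\ and square integrable, then $|M_\ell(X_i)-\E X_1|\le8\sqrt{\ell\,\E X_1^2/N}$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Each block has at least $N/(2\ell)$ elements, so by Chebyshev's inequality its average violates the bound with probability at most $1/32$. The median violates it only if at least $\ell/2$ blocks do. This has probability at most $2^\ell32^{-\ell/2}\le e^{-\ell}$.
\end{proof}

Take $\ell=\lceil2\log n\rceil$ and $r_i=y_i-\ip{a_i}{u^{(1)}}$ for $i\in I_1$, and define
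\begin{equation}\label{eq:munu}
\widehat\mu=\|u^{(1)}\|_1+\frac{M_\ell(r_i)}q,\qquad \widehat\tau^2=M_\ell(r_i^2),\qquad \widehat\nu=\frac{\widehat\tau^2}{\widehat\mu}-q .
\end{equation}

\begin{proposition}\label{prop:munu}
Let $\varepsilon=\tau\sqrt{(\log n)/n}$. W.h.p., $|\widehat\mu-\mu|\lesssim\varepsilon$ and $|\widehat\tau^2-\tau^2|\lesssim\varepsilon+\tau^2\sqrt{sk/n}$.
\end{proposition}
\begin{proof}
Condition on a value of $h=u^{(1)}-\xs$ that satisfies the bound of Theorem~\ref{thm:pilot}. Then $\E r_i=q(\mu-\|u^{(1)}\|_1)$, and $\E r_i^2=\tau^2(1+O(sk/n))$ by \eqref{eq:risk}. Moreover, $\E\xi_i^4=\E[3(\lambda_i+\sigma^2)^2+\lambda_i]\lesssim\tau^4+\tau^2$, and \eqref{eq:cone} gives $\E\ip{a_i}{h}^4\le\|h\|_1^2\|h\|_\Sigma^2\lesssim s\tau^4$. Thus $\E r_i^4\lesssim s\tau^4+\tau^2$. Now apply Lemma~\ref{lem:mom} to $(r_i)$ and to $(r_i^2)$.
\end{proof}

\section{Consistency of the Initial Estimator}\label{sec:consistency}
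We now prove Theorem~\ref{thm:pilot}. For $z\in\R^p$, define
\[
T(z)=\frac{(z-\theta\one)_+}{\kappa},\qquad\text{where $\theta\ge0$ solves}\qquad \kappa\theta=q^2\sum_{j=1}^p(z_j-\theta)_+ .
\]
The left side of this equation increases from $0$ to $\infty$. The right side is continuous, non-negative, non-increasing and piecewise linear. So $\theta$ exists, is unique, and can be found by sorting $z$.

\begin{lemma}\label{lem:T}
For every $z\in\R^p$, we have $\|T(z)-\xs\|_\Sigma\le\dfrac{3\sqrt s}{q}\,\|z-\Sigma\xs\|_\infty$.
\end{lemma}
\begin{proof}
By the choice of $\theta$, we have $\Sigma T(z)=(z-\theta\one)_++\theta\one$. Hence $\Sigma T(z)-z=(\theta\one-z)_+$. This vector is non-negative and orthogonal to $T(z)$, so its inner product with $h=T(z)-\xs$ is at most zero. Therefore
\[
\|h\|_\Sigma^2=\ip{\Sigma T(z)-\Sigma\xs}{h}\le\ip{z-\Sigma\xs}{h}\le\|z-\Sigma\xs\|_\infty\|h\|_1,
\]
and \eqref{eq:cone} finishes the proof.
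\end{proof}

It remains to estimate $\Sigma\xs$. For any fixed $u$,
\begin{equation}\label{eq:unbiased}
\Sigma\xs=\Sigma u+\E\, a_i\big(y_i-\ip{a_i}{u}\big).
\end{equation}
By \eqref{eq:risk}, this expectation becomes easier to estimate as $u$ approaches $\xs$, which suggests iterating.

\begin{algorithm}[H]
\caption{Initial estimator}\label{alg:pilot}
\begin{algorithmic}
\State From $m$ observations, form disjoint batches $B_1,\dots,B_k$ of size $\lfloor m/(2k)\rfloor$ and $B_{k+1}$ of size $\lfloor m/2\rfloor$.
\State Set $u_0=0$.
\State For $t=1,\dots,k+1$, set $z_t=\Sigma u_{t-1}+M_k\big(a_i(y_i-\ip{a_i}{u_{t-1}}):i\in B_t\big)$ and $u_t=T(z_t)$.
\State \Return $u=u_{k+1}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
By \eqref{eq:k}, every batch has at least $k$ elements. Let $d_t=\|u_t-\xs\|_\Sigma^2$, and condition on the batches before $B_t$. By \eqref{eq:risk}, each coordinate of $a_i(y_i-\ip{a_i}{u_{t-1}})$, $i\in B_t$, has second moment at most $\tau^2+d_{t-1}$. Lemma~\ref{lem:T}, identity \eqref{eq:unbiased} and Lemma~\ref{lem:mom} show that, with probability at least $1-pe^{-k}$,
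\begin{equation}\label{eq:rec}
d_t\le\frac{9s}{q^2}\,\|z_t-\Sigma\xs\|_\infty^2\le\frac{576\,sk}{q^2|B_t|}\,(\tau^2+d_{t-1}).
\end{equation}
By \eqref{eq:k}, w.h.p.\ this holds for all $t\le k+1$. For $t\le k$ the last prefactor is $O(sk^2/n)$, hence at most $1/3$. Since $d_0=\E\lambda_i^2\le q\mu^2\le n^3\tau^2\le3^k\tau^2$, we get
\[
d_k\le3^{-k}d_0+\tau^2/2\le2\tau^2 .
\]
The case $t=k+1$ of \eqref{eq:rec} then gives $d_{k+1}\lesssim\tau^2sk/n$.

The block averages cost $O(np)$ operations in total. In each round, the medians (by linear-time selection), the product $\Sigma u_{t-1}$ and the map $T$ cost $O(pk)$. As $k^2\le n$, the total is $O(np)$.
\end{proof}

\section{The Final Debiased Estimator}\label{sec:final}
Let $\bar x=(x^{(1)}+x^{(2)})/2$. By Proposition~\ref{prop:clt}, $\sqrt n(\bar x_j-\xs_j)$ is already asymptotically normal when $n\tau^2\to\infty$. Its asymptotic variance $V_j$ is smaller than the value $(\mu+\sigma^2)/\kappa$ prescribed by Theorem~\ref{thm:main}, so $\bar x$ is the estimator to use in practice.\footnote{For $\sigma=0$, \citet[Proposition 3]{AK} assign the variance $\mu/\kappa$ to the same noise term. The correct value is \eqref{eq:V}; their computation at equation (20) loses a factor $q$ and the extra contribution of the $j$th coordinate.} To obtain exactly the prescribed variance, we weight the two halves unequally. Recalling that $\tau^2=(q+\nu)\mu$, define
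\begin{equation}\label{eq:final}
\widehat x^d_j=\frac{1+\widehat\beta_j}2\,x^{(1)}_j+\frac{1-\widehat\beta_j}2\,x^{(2)}_j,\qquad
\widehat\beta_j=\left|\frac{(1-q)\mu-(1-2q)\bar x_j}{\tau^2+(1-2q)\bar x_j}\right|^{1/2}.
\end{equation}
When $\mu$ and $\nu$ are unknown, we use $\widehat\mu$ and $\widehat\tau^2$ from \eqref{eq:munu} in this formula.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The hypothesis says that $n\tau^2\to\infty$. Fix a sequence of designs outside the null sets of Proposition~\ref{prop:clt} and \eqref{eq:BC}, take any sequence $j=j(n)$, and work conditionally on $A$. By \eqref{eq:decomp}, the variables $Z_b=\sqrt{m/V_j}\,(x_j^{(b)}-\xs_j)$, $b=1,2$, converge jointly in law to independent standard Gaussians. In particular, $\bar x_j-\xs_j=O_P(\tau/\sqrt n)=o_P(\tau^2)$.

Define $\beta_j$ as $\widehat\beta_j$, but with $\xs_j$ in place of $\bar x_j$. The numerator of that fraction lies in $[0,\tau^2/q]$ and its denominator is at least $\tau^2$. Perturbing both by $o_P(\tau^2)$ changes the fraction by $o_P(1)$, so $\widehat\beta_j-\beta_j=o_P(1)$. Also, $(1+\beta_j^2)V_j=(\mu+\sigma^2)/\kappa$ by \eqref{eq:V}. Consequently
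\[
\sqrt{\frac{n\kappa}{\mu+\sigma^2}}\;(\widehat x_j^d-\xs_j)=\frac{(1+\beta_j)Z_1+(1-\beta_j)Z_2}{\sqrt{2(1+\beta_j^2)}}+o_P(1).
\]
The coefficients of $Z_1,Z_2$ form a deterministic unit vector, so the right side tends in law to $N(0,1)$. Since $(\tilde A^T\tilde A)_{jj}\to1$, the ratio of $\mu\,\sigma_j(q)^2$ to $(\mu+\sigma^2)/\kappa$ tends to $1$. The convergence of distribution functions is uniform in $t$ because $\Phi$ is continuous, and uniform in $j$ because $j(n)$ was arbitrary.

(ii) The hypothesis says that $\varepsilon=o(\mu)$ in Proposition~\ref{prop:munu}. Since $\mu\le\tau^2/q$, it implies $\varepsilon=o(\tau^2)$, and hence $n\tau^2\to\infty$. By that proposition and \eqref{eq:BC}, almost surely $\widehat\mu/\mu\to1$ and $\widehat\tau^2/\tau^2\to1$. Thus $(q+\widehat\nu)/(q+\nu)\to1$, which is the claim about $\widehat\nu$. By the second half of \eqref{eq:BC}, for almost every sequence of designs both $\widehat\mu-\mu$ and $\widehat\tau^2-\tau^2$ are $o_P(\tau^2)$ conditionally on $A$. So $\widehat\beta_j-\beta_j=o_P(1)$ still holds with the estimated parameters, and the proof of (i) applies unchanged.

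Finally, Algorithm~\ref{alg:debias}, \eqref{eq:munu} and \eqref{eq:final} take $O(np)$ operations.
\end{proof}

\section*{Appendix}
This appendix justifies the corrections described in the introduction and is not used in the proof of Theorem~\ref{thm:main}. We allow randomized estimators and any $0/1$ design with at most $2n$ rows whose law does not depend on $\xs$. This covers the modified design of \citet{AK}. Conditional convergence to a fixed law implies unconditional convergence, so it is enough to rule out the latter.

\begin{proposition}
In each of the following two cases, no estimator $\widehat x$, even one that knows $\mu$ and $\sigma$, satisfies $\sqrt{n/\mu}\,(\widehat x_1-\xs_1)\to N(0,1/\kappa)$ in law for all sequences of non-negative $2$-sparse signals with $\|\xs\|_1=\mu$:
\begin{enumerate}
\item[(a)] $\mu=1$ and $\sigma$ is a sufficiently large constant;
\item[(b)] $\mu=1/n$ and $\sigma=0$.
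\end{enumerate}
Moreover, if $\sigma=0$ and the experiments for different $n$ are independent, then no estimator satisfies $\widehat\mu/\mu\to1$ almost surely for both $\xs=\frac{\log n}{4n}e_1$ and $\xs=\frac{\log n}{2n}e_1$.
\end{proposition}

In both cases $N(0,1/\kappa)$ is the limit asserted by the printed statement. Case (a) rules out the extra factor $1/n$ in the variance. Case (b) and the last assertion show that Theorem~\ref{thm:main} can fail when $n(\mu+\sigma^2)$, respectively $n\mu^2/((\mu+\sigma^2)\log n)$, is of constant order.

\begin{proof}
(a) Let $\delta=n^{-1/2}$, and consider the signals $\delta e_1+(1-\delta)e_3$ and $\delta e_2+(1-\delta)e_3$. The statistic $\sqrt n\,\widehat x_1$ would tend to $N(1,1/\kappa)$ under the first and to $N(0,1/\kappa)$ under the second. The total variation distance between the two laws of the data would then eventually exceed a positive constant depending only on $q$.

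Given $A$, both responses have the form $Y+N+\sigma g$ with independent summands. Here $Y$ counts the photons from the third coordinate and has the same law in both cases, and $N$ has independent Poisson entries of mean at most $\delta$. Replacing each $N_i$ by $\min(N_i,2)$ costs $O(n\delta^3)=o(1)$ in total variation. After this truncation, the standard second moment computation for Gaussian mixtures gives, with $N'$ an independent copy of $N$,
\[
1+\chi^2(N+\sigma g\,\|\,\sigma g)=\prod_i\E\, e^{N_iN_i'/\sigma^2}\le\big(1+\delta^2(e^{4/\sigma^2}-1)\big)^{2n}\le\exp\big(2(e^{4/\sigma^2}-1)\big).
\]
Total variation is at most $\sqrt{\chi^2}$ and does not increase when $Y$ is added. So for large $\sigma$ both laws are within $O(1/\sigma)+o(1)$ of the law of $Y+\sigma g$, a contradiction.

(b) For $\zeta\in[0,1]$, take $\xs=(\zeta e_1+(1-\zeta)e_2)/n$ and let $F_n(\zeta)=\E\exp(5\ii n\widehat x_1)$. The asserted limit gives $F_n(\zeta)\to F(\zeta)=\exp(5\ii\zeta-25/(2\kappa))$ on $[0,1]$. On the other hand,
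\[
F_n(\zeta)=\E_A\sum_{y}c_n(A,y)\prod_i\frac{e^{-\lambda_i}\lambda_i^{y_i}}{y_i!},\qquad |c_n|\le1,\quad n\lambda_i\in\{0,\zeta,1-\zeta,1\},
\]
where $c_n$ does not depend on $\zeta$. For complex $\zeta$, the series is dominated by $\exp(2\sum_i|\lambda_i|)\le e^{4(1+|\zeta|)}$. Hence $F_n$ is entire and $|F_n(\zeta)|\le e^{4(1+|\zeta|)}$. By Montel's theorem and the identity theorem, $F$ obeys the same bound on $\mathbb C$. This is false at $\zeta=-\ii R$ for large $R$.

For the last assertion, note that $\P(y=0\mid A)\ge1/n$ under either signal. On this event the output has the same conditional law in both cases, and it cannot be within $10\%$ of both values of $\mu$. The two failure probabilities therefore sum to at least $1/n$. For one of the two signal sequences they are not summable, and the second Borel--Cantelli lemma gives infinitely many failures almost surely.
\end{proof}

\end{document}
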